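# A sharp threshold for stopping adaptation in finite horizon minimum variance and linear quadratic control of stable plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colin, Hjalmarsson and Bombois (2022) suggested that, when the horizon $T$ is known, an initial excitation followed by a constant controller may replace adaptive control. We determine how early adaptation can stop. We study the worst-case expected regret over a compact, full-dimensional set of open-loop stable plants with Gaussian noise. The objective is either minimum variance control of minimum-phase ARX systems with nonsingular closed-loop state covariance, or linear quadratic control with a measured state and full-rank noise. There is an explicit critical fraction $\alpha^*$. If the controller is linear after time $\alpha T$ with $\alpha<\alpha^*$, the regret is at least linear in $T$, whatever the exploration and even if the final controller is time-varying. If $\alpha>\alpha^*$, switching to a constant gain at time $\alpha T$ loses at most a constant factor. The fraction $\alpha^*$ is always below $2/3$, and this bound is sharp. It equals $2/(2+\mathrm e)\approx0.424$ for first-order minimum variance control on a large enough parameter set. Likewise, epochs growing by the factor $3/2$ always permit $O(\sqrt T)$ regret, whereas doubling epochs without a safety switch can force linear regret.

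## 1. Introduction

Minimum variance (MV) and linear quadratic (LQ) controllers are computed from a model of the plant. When this model is learned online, the loss with respect to the ideal controller is measured by the regret. Its optimal growth is logarithmic for MV control [Lai, 1986; Lai and Wei, 1987]. For LQ control it is in general of order $\sqrt T$ [Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022].

Colin et al. [2022] considered a horizon known in advance. In an approximate model of the regret, they proved that external excitation should be absent or concentrated at the first instant. In their simulations, they applied one pulse, identified the plant from three samples, and kept the resulting controller for $10^5$ steps. Its good performance led them to suggest that adaptation may be unnecessary. Gradina [2026] proved that one probe followed by commitment attains the sharp local minimax constant in a scalar model without dynamics. In two-armed Gaussian bandits, commitment costs a factor of two [Garivier et al., 2016].

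With dynamics, a learned controller may destabilize the plant. For this reason, Wang and Janson [2021], Jedra and Proutiere [2021] and Lu and Mo [2022] monitor the state at every step and switch to a safe controller when needed. Tsiamis et al. [2022] and Zeng et al. [2023] bound the number of samples needed for stabilization, using plants that are hard to distinguish and have no common stabilizing gain. These works do not determine when adaptation and monitoring can end without loss of regret.

We answer this question for the plants described in Section 2. Suppose that the ideal controller of one admissible plant makes another one exponentially unstable. Then adaptation must last for a positive fraction of the horizon, and we compute this fraction exactly. To our knowledge, the threshold and its universal bound $2/3$ are new.

The lower bound covers linear time-varying controllers of any order. This requires a separate argument, because such controllers can be much more robust than constant gains. Periodic controllers can stabilize finite families of plants [Khargonekar et al., 1985]. In continuous time, they can even be nearly LQ-optimal on compact sets of first-order plants [Luo and Miller, 2002].

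**Notation.** The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The spectral radius is $\rho(\cdot)$ and Euler's number is $\mathrm e$. The Lebesgue average over a cube $\mathcal C$ is $\operatorname{avg}_{\mathcal C}$.

## 2. System and control objectives

### 2.1 Considered systems

Let $x_t\in\mathbb R^n$ be the state, $u_t\in\mathbb R^m$ the input, and $z_t=(x_t^\top,u_t^\top)^\top$. Both scenarios below have the form
$$y_{t+1}=\theta z_t+e_{t+1},\qquad x_{t+1}=Fz_t+Gy_{t+1},\qquad x_0=0. \tag{1}$$
The noises $e_t\sim\mathcal N(0,I_k)$ are independent. The matrix $F$ is known, $G$ consists of the first $k$ columns of $I_n$, and $y_t$ consists of the first $k$ entries of $x_t$. We write
$$[A_\theta\ \ B_\theta]=F+G\theta,\qquad L(\theta,K)=A_\theta+B_\theta K.$$

The unknown parameter $\theta$ lies in a known nonempty set $\Theta\subset\mathbb R^{k\times(n+m)}$. **Throughout, $\Theta$ is compact and equal to the closure of its interior, and $\rho(A_\theta)<1$ on $\Theta$.**

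The ideal controller is $u_t=K_\theta x_t$, and $L_\theta=L(\theta,K_\theta)$ is stable. The stationary covariances of $x_t$ and $z_t$ under this controller are denoted by $\Sigma_\theta$ and $\Gamma_\theta$.

### 2.2 Control Scenario 1: minimum variance

Here $k=m=1$ and, with $p,q\ge1$,
$$y_{t+1}=\sum_{i=1}^p a_iy_{t+1-i}+\sum_{i=1}^q b_iu_{t+1-i}+e_{t+1}.$$
The state is $x_t=(y_t,\dots,y_{t-p+1},u_{t-1},\dots,u_{t-q+1})^\top$, and $F$ shifts its entries. The ideal controller sets $\theta z_t=0$. We put $\Psi_\theta=b_1^2$.

We assume that every plant in $\Theta$ has $b_1\neq0$, is minimum-phase, and satisfies $\Sigma_\theta\succ0$. The last condition holds automatically when $q=1$.

### 2.3 Control Scenario 2: linear quadratic control

Here $k=n$, $F=0$ and $\theta=[A\ \ B]$, so that $\Sigma_\theta\succeq I$. The stage cost is $x_t^\top\mathbf Qx_t+u_t^\top\mathbf Ru_t$ with $\mathbf Q,\mathbf R\succ0$. If $P$ is the stabilizing solution of the Riccati equation, then
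$$\Psi_\theta=\mathbf R+B^\top PB,\qquad K_\theta=-\Psi_\theta^{-1}B^\top PA.$$

In both scenarios, $K_\theta$ is smooth near $\Theta$, hence Lipschitz on $\Theta$.

## 3. Adaptive and frozen control

Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and by the random seed of the controller. A *policy* chooses an $\mathcal F_t$-measurable input $u_t$. It may depend on $T$ and $\Theta$.

A policy is *frozen on* $[\tau,T)$ if
$$u_t=w_t+\sum_{s=\tau}^tK_{t,s}x_s,\qquad \tau\le t<T, \tag{2}$$
where all the vectors $w_t$ and matrices $K_{t,s}$ are $\mathcal F_\tau$-measurable. It is *$\alpha$-frozen* if this holds with $\tau=\lfloor\alpha T\rfloor$.

Nothing is required before $\tau$. After $\tau$, the form (2) allows any linear controller and any external excitation designed from the earlier data. It excludes further identification and safety switching.

An $\alpha$-frozen policy is also $\alpha'$-frozen for $\alpha'>\alpha$. The immediate exploration scheme simulated by Colin et al. is $\alpha$-frozen for every $\alpha>0$ once $T$ is large.

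## 4. Regret and previous results

We use the expected regret
$$R_T(\theta)=\mathbb E_\theta\sum_{t<T}v_t^\top\Psi_\theta v_t,\qquad v_t=u_t-K_\theta x_t. \tag{3}$$
In Scenario 1, this is $\sum_{t=1}^T\mathbb E(y_t-e_t)^2$, as in [Colin et al., 2022]. In Scenario 2, it differs from their regret by a terminal term. Appendix H shows that our worst-case bounds also hold with their definition.

Let $\mathcal R_T$ be the infimum of $\sup_\Theta R_T$ over all policies. Let $\mathcal R_T(\alpha)$ be the same infimum over $\alpha$-frozen policies. The $\log T$ and $\sqrt T$ lower bounds recalled in the introduction do not separate these two quantities.

**Problem 1.** For which $\alpha\in[0,1)$ does $\mathcal R_T(\alpha)$ have the same order as $\mathcal R_T$?

## 5. Theoretical study

### 5.1 The critical fraction

For $\theta,\vartheta\in\Theta$, define
$$r(\theta,\vartheta)=\rho\big(L(\vartheta,K_\theta)\big),\qquad d(\theta,\vartheta)=\tfrac12\operatorname{tr}\big((\vartheta-\theta)\Gamma_\theta(\vartheta-\theta)^\top\big).$$
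The first quantity is the growth factor of plant $\vartheta$ under the controller meant for $\theta$. The second is the information per step that ideal control of $\theta$ provides against $\vartheta$. For $k=1$, the matrix $\Gamma_\theta$ is the noise-induced information matrix $\mathcal L_e$ of Colin et al., evaluated under ideal control.

Set
$$\kappa=\max_{\theta,\vartheta\in\Theta:\ r(\theta,\vartheta)\ge1}\frac{2\log r(\theta,\vartheta)}{d(\theta,\vartheta)},\qquad \alpha^*=\frac{\kappa}{1+\kappa}, \tag{4}$$
with $\kappa=0$ if there is no such pair. Appendix B shows that the maximum is well defined. Thus $\alpha^*>0$ exactly when $r>1$ for some pair.

### 5.2 Solution of Problem 1 and interpretation

**Theorem 1.** *Consider either scenario under the assumptions of Section 2, and let $0\le\alpha<1$.*

- *Case 1: $\alpha<\alpha^*$. Take any $\theta\in\Theta$ such that $\alpha\,d(\theta,\vartheta)<2(1-\alpha)\log r(\theta,\vartheta)$ for some $\vartheta\in\Theta$. There are a cube $\mathcal C\subset\Theta$ and $\delta>0$ such that, for all large $T$, every $\alpha$-frozen policy satisfies*
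$$R_T(\theta)\ge\delta T\qquad\text{or}\qquad \operatorname{avg}_{\mathcal C}R_T\ge \mathrm e^{\delta T}. \tag{5}$$
*Consequently, $\mathcal R_T(\alpha)$ is of exact order $T$.*

- *Case 2: $\alpha>\alpha^*$. There is a constant $C$ with the following property. For every $T$ and every policy $\pi$, with regret $R_T^\pi$, some $\alpha$-frozen policy satisfies*
$$R_T(\theta)\le C\big(1+R^\pi_T(\theta)\big)\qquad\text{for all }\theta\in\Theta. \tag{6}$$
*After freezing, this policy uses a constant gain and no excitation. Consequently, $\mathcal R_T(\alpha)\le C(1+\mathcal R_T)=O(\sqrt T)$.*

**Theorem 2.** *Under the assumptions of Section 2:*

1. *We have $\alpha^*<2/3$.*
2. *In each scenario, there are admissible problems with $\alpha^*$ arbitrarily close to $2/3$.*
3. *In Scenario 1 with $p=q=1$, we have $\alpha^*\le 2/(2+\mathrm e)$. Equality holds if and only if $r(\theta,\vartheta)=\sqrt{\mathrm e}$ for some pair in $\Theta$.*

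*Proof.* See Appendices B to F. The bound $\mathcal R_T=O(\sqrt T)$ follows from Theorem 3 below. ∎

The threshold balances two exponents. Up to time $\alpha T$, plant $\vartheta$ imitates a well-controlled plant $\theta$ with probability about $\mathrm e^{-\alpha Td}$. The frozen controller then incurs a cost of about $r^{2(1-\alpha)T}$. Improving the first exponent requires excitation energy of order $T$, which already gives linear regret.

The constant $2/3$ comes from the inequality $d>\log r$, valid whenever $r>1$. Evidence against a dangerous plant accumulates at a rate above $\log r$, while the quadratic cost grows at rate $2\log r$. Two steps of observation therefore pay for one frozen step.

**Remark 1.** The cube in (5) cannot be replaced by one fixed plant $\vartheta$. In first-order MV control, apply $K_\vartheta$ at every $M$-th step and $K_\theta$ otherwise. The regret is $O(T/M)$ at $\theta$, and only linear in $T$ at $\vartheta$.

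### 5.3 Controllers updated in epochs

Many adaptive schemes update the controller at geometric times $t_j=\lceil\gamma^j\rceil$, with $\gamma>1$. The usual choice is $\gamma=2$. We call a policy a *$\gamma$-epoch policy* if it is frozen on every interval $[t_j,t_{j+1})$.

**Theorem 3.** *Consider either scenario under the assumptions of Section 2.*

- *Case 1: $\gamma\alpha^*>1$. There is $\delta>0$ such that every $\gamma$-epoch policy has $\sup_\Theta R_{t_j}\ge\delta t_j$ for all large $j$.*
- *Case 2: $\gamma\alpha^*<1$. Some $\gamma$-epoch policy, independent of the horizon, has $\sup_\Theta R_T=O(\sqrt T)$. In each epoch it uses a constant gain and white excitation.*

*Proof.* See Appendix G. ∎

By Theorem 2, $\gamma=3/2$ is the largest ratio that works for every admissible problem.

## 6. Examples

### 6.1 MV control: is immediate exploration enough?

Colin et al. simulate $y_{t+1}=ay_t+bu_t+e_{t+1}$ with $\theta=(a,b)=(0.45,0.67)$. Suppose it is known that $|a|\le0.9$ and $0.5\le b\le1.2$.

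Take $\vartheta=(-0.9,b')$ with $b'=0.67(\sqrt{\mathrm e}-0.9)/0.45\approx1.115$. Under $K_\theta$, this plant has the pole $-\sqrt{\mathrm e}$. Hence $\alpha^*=2/(2+\mathrm e)\approx0.424$.

Consider any policy that freezes within the first 42% of the horizon. If its regret on the simulated plant is sublinear, its expected regret is exponential elsewhere in the box. Freezing at 43% can preserve the order of the regret of any adaptive policy.

### 6.2 LQ control: is doubling safe?

Take a scalar plant with $\mathbf Q=\mathbf R=1$, $|a|\le0.9$ and $|b|\le1$. For $\theta=(0.8,0.6)$, we have $P=5/3$, $K_\theta=-1/2$ and $L_\theta=1/2$. For $\vartheta=(0.9,-1)$, we get $r=1.4$ and $d=0.54$.

Hence $\kappa>1.24$ and $\alpha^*>0.55$. On this set, every 2-epoch policy has at least linear worst-case expected regret at the epoch ends.

## 7. Discussion and conclusions

For the plants considered here, immediate exploration followed by a linear controller cannot replace adaptation when $\alpha^*>0$. No change of the pulse, the estimator or the linear controller repairs this. On the other hand, adaptation can always be dropped for the last third of the horizon, at the price of a constant factor.

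These statements concern the expected regret of one policy over a fixed parameter set. They do not contradict the simulations of Colin et al., where the pulse is tuned to the plant. Moreover, the events behind (5) can be too rare to appear in Monte Carlo runs. The lower bound does not apply to guarantees in probability, or to a constant gain supervised by a safety switch. We have not treated the boundary case $\alpha=\alpha^*$ or the best constant in (6).

# Appendix

## A. Notation and basic estimates

Constants $C$ may depend on the control problem and on fixed auxiliary parameters. They never depend on the horizon or the policy. Outside Appendices C and D, where a pair of plants is fixed, they are uniform over $\Theta$.

Given $\theta$, we write $\Pi=[I\ \ K_\theta^\top]^\top$. Then $\Gamma_\theta=\Pi\Sigma_\theta\Pi^\top$ and
$$L(\theta+\Delta,K_\theta)=L_\theta+G\Delta\Pi.$$

**Matrix powers.** Let $\eta>0$, and let $L$ range over a compact set of complex matrices. Cauchy's formula on the circle of radius $\mathrm e^\eta\max(1,\rho(L))$ gives
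$$\|L^t\|\le C\mathrm e^{\eta t}\max(1,\rho(L))^t. \tag{7}$$
Similarly, the powers in a compact family of stable matrices decay at a common geometric rate. We call such a family *uniformly stable*.

**Comparison with ideal control.** Let $x_t^*,z_t^*$ be the ideal trajectory of $\theta$, driven by the same noise. The difference $x_t-x_t^*$ is the response of the stable system $(L_\theta,B_\theta)$ to $v$. Hence
$$\sum_{t<s}|z_t-z_t^*|^2+|x_s-x_s^*|^2\le C\sum_{t<s}|v_t|^2. \tag{8}$$
It follows that
$$\mathbb E_\theta\sum_{t<s}|z_t|^2\le C(s+R_s(\theta)),\qquad \mathbb E_\theta|x_s|^2\le C(1+R_s(\theta)). \tag{9}$$

**Empirical moments.** Consider a uniformly stable loop with bounded coefficients, started at zero and driven by white Gaussian noise. Its covariances converge geometrically, and they decay geometrically with the lag. By Isserlis' formula, the empirical second-moment matrix $\hat S$ over $s$ steps has mean squared distance $O(1/s)$ from its stationary value.

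Adding a perturbation of total energy $U$ to the signals changes $\hat S$ by at most $2(U\operatorname{tr}\hat S/s)^{1/2}+U/s$. For the perturbed signals and fixed $\eta>0$, Markov's inequality therefore gives
$$\mathbb P(\text{distance from the stationary moments}>\eta)\le C(1+\mathbb EU)/s. \tag{10}$$

For a deterministic time window $W$, set
$$\hat\Gamma=\frac1{|W|}\sum_{t\in W}z_tz_t^\top,\qquad \hat M=\frac1{|W|}\sum_{t\in W}z_t(y_{t+1}-\theta z_t)^\top.$$
For $W=[0,s)$ and any policy, (8) and (10) give
$$\mathbb P_\theta\big(\|\hat\Gamma-\Gamma_\theta\|+\|\hat M\|>\eta\big)\le C(1+R_s(\theta))/s. \tag{11}$$

**Likelihood.** Let $\ell(\vartheta)=-\frac12\sum_{t\in W}|y_{t+1}-\vartheta z_t|^2$. With $\Delta=\vartheta-\theta$,
$$\ell(\theta)-\ell(\vartheta)=|W|\operatorname{tr}\big(\tfrac12\Delta\hat\Gamma\Delta^\top-\Delta\hat M\big). \tag{12}$$
The variable $\exp(\ell(\vartheta)-\ell(\theta))$ has mean one under $\mathbb P_\theta$. For $W=[0,\tau)$, it is the density of $\mathbb P_\vartheta$ with respect to $\mathbb P_\theta$ on $\mathcal F_\tau$.

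## B. Proof of Theorem 2

**Item 1.** Let $\Delta=\vartheta-\theta$. For $|\lambda|\ge1$, define
$$\Phi(\lambda)=\Delta\Pi(\lambda I-L_\theta)^{-1}G=\sum_{j\ge1}\Phi_j\lambda^{-j}.$$
Then $\sum_j\|\Phi_j\|_F^2=2d$, and
$$\det(\lambda I-L(\vartheta,K_\theta))=\det(\lambda I-L_\theta)\det(I-\Phi(\lambda)).$$
If $r\ge1$, there is thus a $\lambda$ of modulus $r$ with $\|\Phi(\lambda)\|\ge1$. In particular $d>0$. The ratio in (4) is therefore continuous on a compact set, and its maximum is attained.

If $r>1$, the Cauchy–Schwarz inequality gives $1\le2d\sum_{j\ge1}r^{-2j}$. Hence
$$d\ge\frac{r^2-1}{2}>\log r. \tag{13}$$
This proves $\kappa<2$, that is, $\alpha^*<2/3$.

**Item 2.** It suffices to find pairs with $d=(r^2-1)/2$ and $r\downarrow1$. We then take for $\Theta$ the union of two small cubes around the two plants.

In Scenario 2, take a scalar plant with $\mathbf Q=\mathbf R=1$, $0<a<1$ and $b\ne0$. Then $K_\theta\neq0$, and $\zeta=L_\theta$ tends to $a$ as $b\to0$. So $\zeta$ can be arbitrarily close to 1. Choose $\vartheta=(a,b')$ with $a+b'K_\theta=1/\zeta$. Then $r=1/\zeta$ and
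$$d=\frac{(1/\zeta-\zeta)^2}{2(1-\zeta^2)}=\frac{r^2-1}{2}.$$

In Scenario 1, take $p=1$ and $q=2$. Let $\theta$ have $(a_1,b_1,b_2)=(1/2,1,-\zeta)$ with $0<\zeta<1$. Its ideal controller is $u_t=\zeta u_{t-1}-y_t/2$. The plant $\vartheta$ with coefficients $(0,2\zeta-2/\zeta,0)$ gives the same $r$ and $d$ as above. Replacing its first coefficient by a small nonzero number ensures $\Sigma_\vartheta\succ0$, and changes the ratio arbitrarily little.

**Item 3.** Here $L_\theta=0$ and $\Sigma_\theta=1$, so $d=r^2/2$. The ratio in (4) is $4r^{-2}\log r$. Its maximum is $2/\mathrm e$, attained only at $r=\sqrt{\mathrm e}$. ∎

## C. A lemma on linear time-varying controllers

A linear controller that is nearly optimal for $\theta$ inherits, on average, the instability that $K_\theta$ causes on other plants. The proof combines Carleman's resolvent inequality, a Bernstein-type bound for polynomials, and Hadamard's three-circles theorem.

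**Lemma 1.** *Let $\theta,\theta'\in\Theta$ satisfy $r=r(\theta,\theta')>1$. Let $\mathcal C$ be a cube centered at $\theta'$, and let $\varepsilon>0$. There are $\delta_1>0$ and $N_0$ with the following property. For $N\ge N_0$, any fixed initial state, and any controller (2) on $[0,N)$ with deterministic coefficients,*
$$\mathbb E_\theta\sum_{t<N}|u_t-K_\theta x_t|^2\le\delta_1N\quad\Longrightarrow\quad\operatorname{avg}_{\vartheta\in\mathcal C}\mathbb E_\vartheta\sum_{t<N}|z_t|^2\ge r^{2N}\mathrm e^{-\varepsilon N}.$$

*Proof.* Suppose the lemma is false. Then there is a sequence of controllers, with $N\to\infty$, that satisfy the premise with constants $\delta_N\to0$ and violate the conclusion.

**Step 1: a polynomial attached to the controller.** Stack $\mathbf z=(z_0,\dots,z_{N-1})$ and $\mathbf e=(e_1,\dots,e_N)$. Under $\theta$, we have $\mathbf z=\bar{\mathbf z}+Z\mathbf e$. Here $\bar{\mathbf z}$ is deterministic and $Z$ is strictly block lower triangular.

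Let $Z_0$ be the corresponding matrix for the ideal controller. Applying (8) to the centered trajectory gives
$$\|Z-Z_0\|_F^2\le C\delta_NN. \tag{14}$$

Plant $\theta+\Delta$ behaves as plant $\theta$ driven by $\tilde e_{t+1}=e_{t+1}+\Delta z_t$. Up to a deterministic term, we thus have $\tilde{\mathbf e}=H(\Delta)\mathbf e$, where
$$H(\Delta)=\big(I-(I_N\otimes\Delta)Z\big)^{-1}=\sum_{j<N}\big((I_N\otimes\Delta)Z\big)^j.$$
Let $f_N(\Delta)$ be the $(1,1)$ entry of block $(N,1)$ of $H(\Delta)$. It is a polynomial of degree at most $N-1$, and we allow complex arguments.

For real $\Delta$ and $N\ge2$, it is the coefficient of the first entry of $e_1$ in the first entry of $\Delta z_{N-1}$. Hence $|f_N(\Delta)|^2\le\|\Delta\|^2\,\mathbb E_{\theta+\Delta}|z_{N-1}|^2$. Since the conclusion of the lemma is violated,
$$\operatorname{avg}_{\vartheta\in\mathcal C}|f_N(\vartheta-\theta)|^2\le Cr^{2N}\mathrm e^{-\varepsilon N}. \tag{15}$$

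Let $\Delta_*$ have $(1,1)$ entry one and all other entries zero. For any controller, $e_t$ enters $x_t$ through $G$. So every block on the first subdiagonal of $(I_N\otimes\Delta_*)Z$ equals $\operatorname{diag}(1,0,\dots,0)$. Therefore
$$\lambda\mapsto f_N(\lambda\Delta_*)\quad\text{is monic of degree }N-1. \tag{16}$$

**Step 2: an upper bound for complex $\Delta$.** Carleman's inequality states that a strictly lower triangular matrix $X$ satisfies
$$\|(I-X)^{-1}\|^2\le\exp(1+\|X\|_F^2). \tag{17}$$
To check it, let $s_1\le s_2\le\cdots$ be the squared singular values of $I-X$. Their product is 1, and $\sum_i(s_i-1)=\|X\|_F^2$. Hence
$$1/s_1=\prod_{i>1}s_i\le\exp\sum_{i>1}(s_i-1)\le\exp(1+\|X\|_F^2).$$

Write $L_\Delta=L_\theta+G\Delta\Pi$, and define $H_0$ like $H$, with $Z_0$ in place of $Z$. The diagonal blocks of $H_0$ are identities. Its block $(i,j)$ for $i>j$ is $\Delta\Pi L_\Delta^{i-j-1}G$. Moreover,
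$$H=(I-X)^{-1}H_0,\qquad X=H_0(I_N\otimes\Delta)(Z-Z_0).$$

Fix $\eta>0$, let $\Delta$ range over a compact set, and put $s=\mathrm e^{2\eta}\max(1,\rho(L_\Delta))$. Multiply block $(i,j)$ of each matrix above by $s^{j-i}$. This scaling respects products and inverses, and it does not increase $\|Z-Z_0\|_F$.

By (7), the scaled $H_0$ has bounded operator norm. By (14), the scaled $X$ then has squared Frobenius norm at most $C\delta_NN$. Applying (17) and undoing the scaling gives
$$|f_N(\Delta)|\le C\mathrm e^{(2\eta+C\delta_N)N}\max(1,\rho(L_\Delta))^{N-1}. \tag{18}$$

**Step 3: a connected domain.** Let $\Omega$ be the set of complex $\Delta$ for which $L_\Delta$ has an algebraically simple eigenvalue $\mu(\Delta)$ whose modulus exceeds 1 and the moduli of all other eigenvalues. The set $\Omega$ is open, and $\mu$ is holomorphic on it. It is also connected:

- In Scenario 1, $\Sigma_\theta\succ0$ means that $(L_\theta,G)$ is controllable. By pole placement, $\Delta\mapsto\det(\lambda I-L_\Delta)$ is an affine map onto the monic polynomials of degree $n$. The polynomials corresponding to $\Omega$ are the image of the connected set of root vectors $\{|\lambda_1|>\max(1,|\lambda_2|,\dots,|\lambda_n|)\}$.
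- In Scenario 2, $\Delta\mapsto L_\Delta$ is an affine map onto $\mathbb C^{n\times n}$. By Schur decomposition, the matrices corresponding to $\Omega$ are $USU^*$, with $U$ unitary and $S$ upper triangular with diagonal in the same set of root vectors. They form a connected set.

In both cases, the preimage of a connected set under a surjective affine map is connected.

These descriptions also show that $\Delta_0=\theta'-\theta$ lies in the closure of $\Omega$. It suffices to increase slightly the modulus of one dominant eigenvalue.

Define the holomorphic functions $g_N=f_N/\mu^{N-1}$ on $\Omega$. Since $\eta$ is arbitrary in (18), we have $|g_N|\le \mathrm e^{o(N)}$ uniformly on compact subsets of $\Omega$.

**Step 4: exponential smallness near $\Delta_0$.** Let $l$ be the half-width of $\mathcal C$, let $D=k(n+m)$, and write $\Delta=\Delta_0+l\zeta$ with $\zeta\in\mathbb C^D$. Laplace's formula for the Legendre polynomials,
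$$P_j(\omega)=\frac1\pi\int_0^\pi\big(\omega+\sqrt{\omega^2-1}\cos\phi\big)^j\,d\phi,$$
gives $|P_j(\omega)|\le(1+2|\omega|)^j$ for complex $\omega$.

Expand $f_N$ in products of Legendre polynomials. The Cauchy–Schwarz inequality, the identity $\sum_{j<N}(2j+1)=N^2$ and (15) give
$$|f_N(\Delta_0+l\zeta)|\le CN^Dr^N\mathrm e^{-\varepsilon N/2}\prod_{i=1}^D(1+2|\zeta_i|)^N.$$
We also have $\rho(L_\Delta)\to r$ as $\Delta\to\Delta_0$. Hence, for large $N$, $|g_N|\le \mathrm e^{-\varepsilon N/4}$ on a fixed nonempty open subset of $\Omega$.

**Step 5: propagation and contradiction.** Let $\Omega'$ be the set of points of $\Omega$ near which $|g_N|\le \mathrm e^{-\beta N}$ uniformly, for some $\beta>0$ and all large $N$. This set is open, and it is nonempty by Step 4.

It is also closed in $\Omega$. Let $b\in\Omega$ be a limit of points of $\Omega'$. Choose $h>0$ such that the closed ball $\bar B(b,4h)$ lies in $\Omega$, and choose $a\in\Omega'$ within distance $h$ of $b$. The functions $g_N$ are exponentially small on a small ball around $a$, and at most $\mathrm e^{o(N)}$ on $B(a,3h)$. The three-circles theorem, applied on each complex line through $a$, makes them exponentially small on $B(a,2h)$. Thus $b\in\Omega'$.

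By connectedness, $\Omega'=\Omega$. Hence $g_N\to0$ uniformly on compact subsets of $\Omega$.

Finally, $L_{\lambda\Delta_*}=L_\theta+\operatorname{diag}(\lambda,0,\dots,0)$. By Gershgorin's theorem, there is $\lambda_0$, independent of $N$, such that $\lambda\Delta_*\in\Omega$ and $\mu(\lambda\Delta_*)=\lambda+O(1)$ for $|\lambda|\ge\lambda_0$. By (16), $g_N(\lambda\Delta_*)\to1$ as $\lambda\to\infty$ for each $N$. The maximum principle gives
$$\max_{|\lambda|=\lambda_0}|g_N(\lambda\Delta_*)|\ge1,$$
which contradicts the uniform convergence to zero. ∎

## D. Proof of Theorem 1, Case 1

We use a change of measure in the manner of Lai and Robbins [1985].

By increasing $\alpha$ slightly, we may assume $\alpha>0$. By continuity, there is an interior point $\theta'$ of $\Theta$ such that $r=r(\theta,\theta')$ and $d=d(\theta,\theta')$ satisfy
$$2\varepsilon:=2(1-\alpha)\log r-\alpha d>0.$$
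Put $\tau=\lfloor\alpha T\rfloor$, $N=T-\tau$ and $W=[0,\tau)$. By (12), there are $\eta>0$ and a cube $\mathcal C\subset\Theta$ centered at $\theta'$ such that
$$\|\hat\Gamma-\Gamma_\theta\|+\|\hat M\|\le\eta\quad\Longrightarrow\quad\ell(\theta)-\ell(\vartheta)\le\tau(d+\varepsilon)\ \text{ for all }\vartheta\in\mathcal C. \tag{19}$$

Take $\delta_1$ from Lemma 1. Let $\mathcal A\in\mathcal F_\tau$ be the event on which the premise of (19) holds and
$$\mathbb E_\theta\Big[\sum_{\tau\le t<T}|v_t|^2\,\Big|\,\mathcal F_\tau\Big]\le\delta_1N.$$
Suppose $R_T(\theta)<\delta T$. If $\delta$ is small and $T$ is large, (11) and Markov's inequality give $\mathbb P_\theta(\mathcal A)\ge1/2$.

Given $\mathcal F_\tau$, the state $x_\tau$ and the coefficients in (2) are fixed. On $\mathcal A$, Lemma 1 therefore applies to the last $N$ steps. Changing measure on $\mathcal F_\tau$ and using Tonelli's theorem, we obtain
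$$\begin{aligned}\operatorname{avg}_{\vartheta\in\mathcal C}\mathbb E_\vartheta\sum_{t<T}|z_t|^2&\ge \mathrm e^{-\tau(d+\varepsilon)}\,\mathbb E_\theta\Big[1_{\mathcal A}\operatorname{avg}_{\vartheta\in\mathcal C}\mathbb E_\vartheta\Big[\sum_{\tau\le t<T}|z_t|^2\,\Big|\,\mathcal F_\tau\Big]\Big]\\&\ge\tfrac12\,\mathrm e^{-\tau(d+\varepsilon)}r^{2N}\mathrm e^{-\varepsilon N}\ \ge\ \tfrac12\,\mathrm e^{\varepsilon T}.\end{aligned}$$
By (9), this proves (5) for any sufficiently small $\delta<\varepsilon$.

Since $\alpha<\alpha^*$, a plant $\theta$ as in the statement exists. Hence $\mathcal R_T(\alpha)\ge\delta T$ for large $T$. Conversely, the input $u=0$ has regret $O(T)$ on $\Theta$. ∎

## E. A test for freezing a gain

Both upper bounds use the same test. It bounds the possible loss by a likelihood ratio with a known mean, which is the principle behind e-values [Grünwald, 2023].

Fix $c>\kappa$. By Appendix B, $r^2\mathrm e^{-cd}<1$ for every pair in $\Theta$. By compactness, there is $\varepsilon>0$ such that
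$$r(\theta,\vartheta)^2\le\exp\big(c\,d(\theta,\vartheta)-8\varepsilon\big)\qquad\text{on }\Theta^2. \tag{20}$$

At time $\tau$, we wish to apply a data-dependent gain $K$ for $N$ steps. We use a deterministic window $W\subset[0,\tau)$ with $|W|/N\to c$ as $N\to\infty$. Let $\Theta_N\subset\Theta$ be a $1/N$-net of size polynomial in $N$, and define
$$\Lambda(\vartheta)=\sum_{\theta_1\in\Theta_N}\exp\big(\ell(\theta_1)-\ell(\vartheta)\big).$$
The gain $K$ is *accepted* if $\|K\|\le1+\max_\Theta\|K_\theta\|$, $|x_\tau|^2\le N$, and
$$\Lambda(\vartheta)\ge \mathrm e^{6\varepsilon N}\rho(L(\vartheta,K))^{2N}\qquad\text{for all }\vartheta\in\Theta. \tag{21}$$

**Lemma 2.** *Let $\theta\in\Theta$ be the true plant.*

*(a) Suppose that acceptance is followed by $u_t=Kx_t+w_t$ for $N$ steps, where $w$ is independent white Gaussian noise of covariance at most $I$. Let $\mathcal B$ be the event that $K$ is accepted and $\rho(L(\theta,K))>\mathrm e^{-\varepsilon}$. Then*
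$$\mathbb E_\theta\Big[1_{\mathcal B}\Big(1+\sum_{\tau\le t<\tau+N}|z_t|^2+|x_{\tau+N}|^2\Big)\Big]\le C\mathrm e^{-\varepsilon N}.$$

*(b) There is $\eta>0$ such that, for each $C_1$ and all large $N$, the gain is accepted whenever*
$$\Gamma_\theta-\eta I\preceq\hat\Gamma\preceq C_1I,\qquad\|\hat M\|\le\eta,\qquad\|K-K_\theta\|\le\eta,\qquad|x_\tau|^2\le N.$$

*Proof.* (a) Write $L=L(\theta,K)$. On $\mathcal B$, we have $\max(1,\rho(L))\le \mathrm e^\varepsilon\rho(L)$. By (7) and (21),
$$\max_{0\le t\le N}\|L^t\|^2\le C\mathrm e^{4\varepsilon N}\rho(L)^{2N}\le C\mathrm e^{-2\varepsilon N}\Lambda(\theta).$$
On $\mathcal B$, the conditional expectation of the quantity in parentheses is at most $CN^2$ times this maximum. Since $\mathbb E_\theta\Lambda(\theta)=|\Theta_N|$ is polynomial in $N$, the claim follows.

(b) Choose $\theta_1\in\Theta_N$ within distance $1/N$ of $\theta$. By (12), $\ell(\theta)-\ell(\theta_1)=O(1)$. Also by (12),
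$$\ell(\theta)-\ell(\vartheta)\ge|W|\big(d(\theta,\vartheta)-C\eta\big),$$
with $C$ independent of $\eta$ and $C_1$. For small $\eta$ and large $N$, we obtain
$$\log\Lambda(\vartheta)\ge N\big(c\,d(\theta,\vartheta)-\varepsilon\big).$$
By (20) and uniform continuity of the spectral radius, a small $\eta\le1$ also ensures
$$\rho(L(\vartheta,K))^2\le\exp\big(c\,d(\theta,\vartheta)-7\varepsilon\big).$$
These two bounds give (21). ∎

## F. Proof of Theorem 1, Case 2

For bounded $T$, the input $u=0$ satisfies (6). We may therefore take $T$ large.

Put $\tau=\lfloor\alpha T\rfloor$, $N=T-\tau$, $W=[0,\tau)$ and $c=\alpha/(1-\alpha)>\kappa$. Choose $s_0>0$ with $\Sigma_\theta\succeq2s_0I$ on $\Theta$.

Run $\pi$ until time $\tau$. If $\hat\Gamma_{xx}\succeq s_0I$, compute the regression of the past inputs on the past states,
$$K=\hat\Gamma_{ux}\hat\Gamma_{xx}^{-1}.$$
If this gain is defined and accepted, apply $u_t=Kx_t$ until time $T$. Otherwise, apply $u_t=0$.

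The regret before $\tau$ is $R^\pi_\tau(\theta)$. We split the remaining regret over three events.

**The event $\mathcal B$.** It contributes $O(1)$ by Lemma 2(a).

**Acceptance outside $\mathcal B$.** The loop is uniformly stable and $|x_\tau|^2\le N$. The conditional regret is therefore at most $CN\|K-K_\theta\|_F^2$. Since $K-K_\theta$ is the regression coefficient of $v$ on $x$,
$$s_0\tau\|K-K_\theta\|_F^2\le\sum_{t<\tau}|(K-K_\theta)x_t|^2\le\sum_{t<\tau}|v_t|^2.$$
This event contributes at most $CR^\pi_\tau(\theta)$.

**Rejection.** By open-loop stability, the contribution is at most
$$C\big(N\,\mathbb P_\theta(\text{rejection})+\mathbb E_\theta|x_\tau|^2\big).$$
The $(u,x)$ block of $\Gamma_\theta$ is $K_\theta\Sigma_\theta$. So $K$ is defined and close to $K_\theta$ when $\hat\Gamma$ is close to $\Gamma_\theta$. By Lemma 2(b), rejection implies that $|x_\tau|^2>N$, or that $\|\hat\Gamma-\Gamma_\theta\|+\|\hat M\|$ exceeds a fixed positive number. By (9) and (11), the contribution is at most $C(1+R^\pi_\tau(\theta))$.

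Adding these terms and using $R^\pi_\tau\le R^\pi_T$ proves (6). ∎

## G. Proof of Theorem 3

**Case 1.** Choose $\alpha\in(1/\gamma,\alpha^*)$. For large $j$, a $\gamma$-epoch policy is $\alpha$-frozen for the horizon $T=t_j$. Case 1 of Theorem 1 applies.

**Case 2.** The hypothesis is equivalent to $1/(\gamma-1)>\kappa$. Choose an integer $h$ such that
$$c=\frac{1-\gamma^{-h}}{\gamma-1}>\kappa.$$
Put $N_j=t_{j+1}-t_j$ and $W_j=[t_{j-h},t_j)$, so that $|W_j|/N_j\to c$. Take $\varepsilon$ and $\eta$ from Appendix E.

*The fallback input.* Let $\Gamma^{\rm f}_\theta$ be the stationary covariance of $z_t$ under a white input of covariance $\nu I$. Write $z=Y_ee+Y_uu$ for the open-loop transfer functions, and $u=U_\theta e$ for the ideal closed loop. Let $0<\eta_1\le1$ and $\nu\ge\max_\Theta\|U_\theta\|_{\mathcal H_\infty}^2/\eta_1$. Every row vector $g$ then satisfies
$$\begin{aligned}g\Gamma_\theta g^\top&=\|gY_e+gY_uU_\theta\|_{\mathcal H_2}^2\\&\le(1+\eta_1)\big(\|gY_e\|_{\mathcal H_2}^2+\nu\|gY_u\|_{\mathcal H_2}^2\big)=(1+\eta_1)\,g\Gamma^{\rm f}_\theta g^\top.\end{aligned}$$
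We can thus fix $\nu\ge1$ such that, on $\Theta$,
$$\Gamma^{\rm f}_\theta\succeq\Gamma_\theta-\tfrac\eta2I,\qquad\Gamma^{\rm f}_\theta\succeq\tfrac12\Gamma_\theta. \tag{22}$$

*The policy.* Use the fallback input up to a large fixed epoch. At each later time $t_j$, compute the least-squares estimate from epoch $j-1$. Let $\hat\theta_j$ be a nearest point of $\Theta$, and test $K_j=K_{\hat\theta_j}$ with $W=W_j$ and $N=N_j$.

If the gain is accepted, apply $u_t=K_jx_t+N_j^{-1/4}\bar w_t$ during epoch $j$. Otherwise apply the fallback input $u_t=\sqrt\nu\,\bar w_t$. Here $\bar w$ is independent standard white Gaussian noise.

*State and empirical moments.* Let $\mathcal B_j$ be the event of Lemma 2(a) for epoch $j$. Outside $\mathcal B_j$, the loop is uniformly stable. Together with Lemma 2(a), this gives, for large $j$,
$$\mathbb E|x_{t_{j+1}}|^2\le\tfrac12\mathbb E|x_{t_j}|^2+C.$$
Hence $\mathbb E|x_{t_j}|^2\le C$ for all $j$.

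Put $\xi_t=(x_t^\top,\bar w_t^\top)^\top$, and fix a small $\eta'>0$. Call epoch $j$ *regular* if $\mathcal B_j$ does not occur and the empirical second moments of $(\xi_t,e_{t+1})$ over the epoch are within $\eta'$ of their stationary values for the loop in use. Outside $\mathcal B_j$, the response to the initial state has energy at most $C|x_{t_j}|^2$. By (10) and Lemma 2(a), epoch $j$ is irregular with probability at most $C/N_j$.

*Estimation error.* Outside $\mathcal B_j$, the stationary covariance of $\xi_t$ is uniformly positive definite. For the fallback input, this follows from (22). For an accepted gain, $L(\theta,K_j)$ differs from $L_{\hat\theta_j}$ by feedback through $G$. So $(L(\theta,K_j),G)$ is controllable, because $\Sigma_{\hat\theta_j}\succ0$. Uniformity follows from compactness of $\{(\hat\theta,\theta)\in\Theta^2:r(\hat\theta,\theta)\le \mathrm e^{-\varepsilon}\}$.

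For small $\eta'$, a regular epoch therefore has $\sum\xi_t\xi_t^\top\succeq N_jI/C$.

Within epoch $j$, we have $z_t=S_j\xi_t$, where $S_j$ is block triangular and $\|S_j^{-1}\|^2\le C\sqrt{N_j}$. On a regular epoch, the least-squares error is
$$\Big(\sum e_{t+1}\xi_t^\top\Big)\Big(\sum\xi_t\xi_t^\top\Big)^{-1}S_j^{-1}.$$
The event $\mathcal B_j$ is determined at time $t_j$. Orthogonality of martingale increments then gives
$$\mathbb E\Big[1_{\mathcal B_j^c}\Big\|\sum e_{t+1}\xi_t^\top\Big\|_F^2\Big]\le CN_j.$$
Projection onto $\Theta$ at most doubles the error. On an irregular epoch, the projected error is bounded by the diameter of $\Theta$. Since $K_\theta$ is Lipschitz,
$$\mathbb E\|K_{j+1}-K_\theta\|^2\le CN_j^{-1/2}. \tag{23}$$

*Probability of rejection.* Suppose that:

- epochs $j-h,\dots,j-1$ are regular;
- $\|K_i-K_\theta\|\le\eta'$ for $j-h\le i\le j$;
- $|x_{t_j}|^2\le N_j$.

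In each of these $h$ epochs, the stationary covariance of $z_t$ either satisfies (22) or is within $O(\eta')+o(1)$ of $\Gamma_\theta$. For small $\eta'$ and large $j$, the conditions of Lemma 2(b) thus hold on $W_j$, and $K_j$ is accepted. By the preceding bounds and Markov's inequality,
$$\mathbb P(K_j\text{ is rejected})\le CN_j^{-1/2}.$$

*Regret.* Splitting over the three events of Appendix F, the regret of epoch $j$ is at most
$$C\Big(1+N_j\,\mathbb E\|K_j-K_\theta\|^2+\sqrt{N_j}+N_j\,\mathbb P(K_j\text{ is rejected})+\mathbb E|x_{t_j}|^2\Big)\le C\sqrt{N_j}.$$
The finitely many initial epochs contribute $O(1)$. Summing over the epochs that start before $T$ gives $O(\sqrt T)$, uniformly on $\Theta$. ∎

## H. The LQ regret without terminal term

In Scenario 2, let $J_s$ be the expected cost of the first $s$ steps, and let $J_s^*$ be its value under ideal control. Colin et al. use $R_{\rm lqr}(T)=J_T-J_T^*$. Completion of squares gives
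$$J_s=R_s+s\operatorname{tr}P-\mathbb E\,x_s^\top Px_s.$$
Hence $R_{\rm lqr}(T)\le R_T+C$, and the upper bounds on $\mathcal R_T(\alpha)$ and in Theorem 3 also bound this regret.

Conversely, suppose $R_{\rm lqr}(T)\le T$, and put $T'=T-\lceil\sqrt T\rceil$. Since $\mathbf Q\succ0$, some $s\in[T',T)$ has $\mathbb E|x_s|^2\le C\sqrt T$. Using $J_s\le J_T$ and $J_T^*\le T\operatorname{tr}P$, we get
$$R_{T'}\le R_s\le R_{\rm lqr}(T)+C\sqrt T.$$
Let $\alpha<\alpha'<\alpha^*$. For large $T$, a policy that is $\alpha$-frozen for the horizon $T$ is $\alpha'$-frozen for the horizon $T'$. The linear worst-case lower bounds of Theorems 1 and 3 therefore hold for $R_{\rm lqr}$ as well. ∎
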